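\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Maximal Dimension-Free Social Shaping of Dynamic Multi-Agent Systems over a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $n$ agents with linear dynamics who trade a resource at a competitive equilibrium over $N$ time steps. Salehi, Chen, Petersen, Ratnam, and Shi gave sufficient limits on the agents' quadratic state weights which keep the price below a threshold. Their limits use the supply and norm bounds on the agents, but not the state dimension $d$ or the input dimension $m$. We find the largest limit that this information allows. First, we confine all equilibrium price trajectories to a convex set described by $N$ positive semidefinite $4\times4$ matrices. This holds for smooth concave utilities that separate state from input and peak at the origin. Then, for $d\ge2N$ and $m\ge N$, we show that the prices of quadratic agents are dense in this set, which gives a necessary and sufficient condition for affordability. Finally, we obtain the limit in closed form when the supply is smallest at the first step, and when only lower bounds on the supply are known. The new limit always exceeds $\sqrt n$ times the earlier one. If the supply per agent is fixed and $N\ge2$, it is independent of $n$, while the earlier one is $O(1/n)$.
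\end{abstract}

\section{INTRODUCTION}
Markets are a standard way to allocate a shared resource in a multi-agent system (MAS), such as the energy in a community microgrid. Each agent responds to a price, and the price settles where trade is balanced. Under convexity assumptions, this competitive equilibrium also maximizes social welfare \cite{chen}. Efficiency, however, puts no ceiling on the price. Social shaping restricts the utility functions that agents may declare, so that the price stays affordable. It was developed for static MAS in \cite{chen,static}; socially acceptable equilibria in energy markets are also studied in \cite{shom}.

Salehi, Chen, Petersen, Ratnam, and Shi \cite{source} posed the problem for agents with linear dynamics over a finite horizon. For general concave utilities, they gave an implicit solution. For quadratic utilities, they gave two explicit sets of numbers $\delta$ such that state weights $Q_i\preceq\delta I$ lead to affordable prices \cite[Theorems 2 and 3]{source}. The journal version \cite{journal} has the same two sets, and we know of no later improvement. The sets depend only on the threshold, the horizon, the number of agents, the supply, and four bounds on the agents' data. Their authors note that they are conservative. This raises the question of what the largest set based on that information is.

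Our approach is that of performance estimation \cite{drori,taylor}, in which a worst-case problem is rewritten in terms of Gram matrices. Bousselmi, Hendrickx, and Glineur \cite{bhg} extended it to norm-bounded linear operators. The closest work in method is that of Couthures, Bianchin, and Hendrickx \cite{cbh}. They combine costate equations with operator interpolation to obtain exact worst-case bounds for the unconstrained finite-horizon LQR, and they also use shift plants for lower bounds. Their problem has quadratic costs and no resource constraint, hence no prices, and its Gram matrices have order proportional to the horizon. Here the quantities to be bounded are the multipliers of the resource constraints, and we show that inner products between different time steps can be discarded without loss.

In this paper, we answer the question above for $n$ agents, horizon $N$, state dimension $d$, and input dimension $m$. There are three groups of results.
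\begin{itemize}
\item We define a number $\delta^\ast$ through semidefinite programs with $N$ blocks of size $4\times4$. In all dimensions, $\delta\le\delta^\ast$ guarantees affordable prices. The guarantee covers smooth concave utilities that separate state from input and peak at the origin.
\item For $d\ge2N$ and $m\ge N$, we determine the closure of the set of all equilibrium price trajectories. It is convex, and it is the same for quadratic utilities as for the larger class. Consequently, every $\delta>\delta^\ast$ fails in these dimensions.
\item We give the largest dimension-free limit in closed form when the supply is smallest at time zero, which includes constant supply, and when the supply is only bounded below. We also prove that $\delta^\ast$ exceeds the limits of \cite{source,journal} by a factor greater than $\sqrt n$, and that it is asymptotically optimal in every fixed dimension as $n\to\infty$ with the other data fixed.
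\end{itemize}

Section \ref{sec:problem} states the model and the problem. Section \ref{sec:concave} proves the guarantee, and Section \ref{sec:quadratic} proves its converse. Section \ref{sec:explicit} derives the closed forms and the comparison with earlier bounds. Examples and conclusions follow in Sections \ref{sec:examples} and \ref{sec:conclusions}.

\textit{Notation:} We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the semidefinite order. Standard basis vectors are $b_0,b_1,\dots$, and $\mathbf 1$ is the all-ones vector. Empty sums are zero.

\section{Problem Formulation}\label{sec:problem}
This section recalls the model of \cite{source} and the best earlier bound.

\subsection{The Dynamic Multi-agent Model}
Let $\V=\{1,\dots,n\}$ and $\T=\{0,\dots,N-1\}$. Agent $i\in\V$ has state $x_i(t)\in\R^d$, input $u_i(t)\in\R^m$, and dynamics
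\begin{equation}\label{eq:dyn}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad t\in\T.
\end{equation}
At time $t$ it supplies $a_i(t)\ge0$ units of the resource and consumes $h_i(u_i(t))=u_i(t)^\top H_iu_i(t)$ units, where $H_i$ is symmetric. The network supply $C(t)=\sum_ia_i(t)$ is positive. The following is \cite[Assumption 3]{source}.

\begin{assumption}\label{as:plant}
For given $\alpha,\beta,\gamma,\rho>0$ and all $i\in\V$, we have $\|A_i\|\le\alpha$, $\|B_i\|\le\beta$, $\|x_i(0)\|\le\gamma$, and $H_i\succeq\rho I$.
\end{assumption}

The running utility of agent $i$ is $-\ell_i(x)-c_i(u)$ and its terminal utility is $-\ell_i(x)$. A number $\delta>0$ limits these preferences in one of two ways.

\begin{assumption}[Concave utilities]\label{as:concave}
Each $\ell_i$ and $c_i$ is convex, differentiable, and minimized at the origin. Each $\nabla\ell_i$ is $2\delta$-Lipschitz.
\end{assumption}

\begin{assumption}[Quadratic utilities]\label{as:quad}
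We have $\ell_i(x)=x^\top Q_ix$ and $c_i(u)=u^\top R_iu$, with symmetric matrices $0\prec Q_i\preceq\delta I$ and $R_i\succ0$.
\end{assumption}

Assumption \ref{as:quad} is the setting of \cite[Theorems 2 and 3]{source}, where $\delta$ is called $\delta_{\max}$. It implies Assumption \ref{as:concave}. The latter also allows, for instance, $\ell_i(x)=\delta\operatorname{dist}(x,K_i)^2$ for a closed convex comfort zone $K_i$ containing the origin.

\subsection{Competitive Equilibrium}
Let $e_i(t)\in\R$ be the amount that agent $i$ sells at time $t$.

\begin{definition}
A \emph{competitive equilibrium} consists of prices $\lambda=(\lambda_0,\dots,\lambda_{N-1})$, inputs, and trades with two properties.
\begin{itemize}
\item[(i)] The inputs and trades of each agent $i$ maximize
\[
-\sum_{t=0}^{N}\ell_i(x_i(t))+\sum_{t\in\T}\big(\lambda_te_i(t)-c_i(u_i(t))\big)
\]
subject to \eqref{eq:dyn} and $e_i(t)\le a_i(t)-h_i(u_i(t))$ for $t\in\T$.
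\item[(ii)] Trade is balanced: $\sum_ie_i(t)=0$ for $t\in\T$.
\end{itemize}
\end{definition}

\subsection{Social Shaping Problem}
Fix $n,N,\alpha,\beta,\gamma,\rho$, the supplies, and a price threshold $\lambda^\dag>0$.

\begin{definition}
A number $\delta>0$ is \emph{admissible in dimensions $(d,m)$} if $\max_t\lambda_t\le\lambda^\dag$ at every competitive equilibrium of every MAS of these dimensions that satisfies Assumptions \ref{as:plant} and \ref{as:quad}.
\end{definition}

We seek the set of all $\delta$ that are admissible in all dimensions. Throughout, we use
\begin{equation}\label{eq:const}
r_t=\beta\sqrt{\frac{C(t)}{\rho}},\qquad
S_k=\sum_{j=0}^{k-1}\alpha^{2j},\qquad
Y_k=\alpha^{k+1}\gamma\sqrt n+\sum_{j=0}^{k-1}\alpha^{k-j}r_j .
\end{equation}
Thus $Y_0=\alpha\gamma\sqrt n$ and $Y_{k+1}=\alpha(Y_k+r_k)$. In this notation, the set in \cite[Theorem 3]{source}, obtained by dynamic programming, is $(0,\delta_{\rm DP}]$ with
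\begin{equation}\label{eq:DP}
\delta_{\rm DP}=\lambda^\dag\min_{k\in\T}\frac{C(k)}{n\,r_kS_{N-k}\big(\alpha^{k+1}\gamma+\sum_{j<k}\alpha^{k-j}r_j\big)} .
\end{equation}
It contains the set in \cite[Theorem 2]{source}, whose inequalities have additional nonnegative terms on the left.

\section{Concave Social Shaping}\label{sec:concave}
In this section, we reduce an equilibrium to four vectors per time step and bound the prices through their inner products. Given the inputs, define scaled costates by
\begin{equation}\label{eq:costate}
\xi_i(N+1)=0,\qquad \xi_i(t)=\tfrac1{2\delta}\nabla\ell_i(x_i(t))+A_i^\top\xi_i(t+1),\quad t=N,\dots,1 .
\end{equation}
The first lemma is a standard form of the equilibrium conditions; compare \cite[Section III]{source}.

\begin{lemma}\label{lem:kkt}
Let Assumptions \ref{as:plant} and \ref{as:concave} hold. Given prices and inputs are part of a competitive equilibrium if and only if, for all $t\in\T$ and $i\in\V$,
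\begin{gather}
\lambda_t\ge0,\qquad \sum_jh_j(u_j(t))\le C(t),\qquad \lambda_t\sum_jh_j(u_j(t))=\lambda_tC(t),\label{eq:slack}\\
\delta B_i^\top\xi_i(t+1)+\tfrac12\nabla c_i(u_i(t))+\lambda_tH_iu_i(t)=0.\label{eq:stat}
\end{gather}
An equilibrium exists.
\end{lemma}
\begin{proof}
A negative price makes the payoff unbounded as $e_i(t)\to-\infty$. So let $\lambda\ge0$. For fixed inputs, feasible trades are optimal exactly when $e_i(t)=a_i(t)-h_i(u_i(t))$ at all times with $\lambda_t>0$. The inputs are then optimal exactly when they minimize the differentiable convex function
\[
\sum_{t=1}^N\ell_i(x_i(t))+\sum_{t\in\T}\big(c_i(u_i(t))+\lambda_th_i(u_i(t))\big).
\]
Its gradient in $u_i(t)$ is twice the left side of \eqref{eq:stat}. Summing the trading constraints over $i$ gives \eqref{eq:slack}. Conversely, under \eqref{eq:slack} and \eqref{eq:stat}, the trades
\[
e_i(t)=a_i(t)-h_i(u_i(t))-\frac1n\Big(C(t)-\sum_jh_j(u_j(t))\Big)
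\]
are feasible, optimal, and balanced.

Finally, \eqref{eq:slack} and \eqref{eq:stat} are the Karush--Kuhn--Tucker conditions for maximizing total utility subject to $\sum_jh_j(u_j(t))\le C(t)$. This convex program has a compact feasible set, and zero inputs are strictly feasible. Hence the conditions have a solution.
\end{proof}

\begin{definition}\label{def:chain}
A \emph{chain} is a family $(z_t,w_t,p_t,q_t)_{t\in\T}$ of vectors in a Euclidean space such that, with $y_t=z_t+w_t$ and $g_t=p_t-q_t$,
\begin{align}
&\|w_t\|^2\le r_t^2,\qquad \ip{w_t}{p_t}\ge0,\qquad \|q_t\|^2\le\ip{q_t}{z_t},&&t\in\T,\label{eq:stage}\\
&\|y_{t+1}\|^2\le\alpha^2\|z_t\|^2,\quad \|g_t\|^2\le\alpha^2\|p_{t+1}\|^2,\quad \ip{z_t}{g_t}=\ip{y_{t+1}}{p_{t+1}},&&t\le N-2,\label{eq:link}\\
&\|y_0\|^2\le Y_0^2,\qquad \|g_{N-1}\|^2=0.\label{eq:ends}
\end{align}
\end{definition}

Let $G_t$ be the $4\times4$ Gram matrix of $(z_t,w_t,p_t,q_t)$. Every inner product in \eqref{eq:stage}--\eqref{eq:ends} pairs two vectors with the same time index. These conditions are therefore affine constraints on $(G_0,\dots,G_{N-1})$. Let $\mathcal G$ be the convex set of positive semidefinite tuples that satisfy them. Factoring each $G_t$ separately turns any member of $\mathcal G$ into a chain in $\R^4$. By induction, every chain satisfies
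\begin{equation}\label{eq:apriori}
\|y_t\|\le Y_t,\qquad \|q_t\|\le\|z_t\|\le Y_t+r_t,\qquad \|p_t\|\le\|q_t\|+\alpha\|p_{t+1}\|,
\end{equation}
where $p_N=0$. Hence $\mathcal G$ is compact.

To construct chains, we use the fact that \eqref{eq:link} and $g_{N-1}=0$ hold whenever
\begin{equation}\label{eq:simple}
y_{t+1}=\alpha z_t\quad(t\le N-2),\qquad p_t=\sum_{j=t}^{N-1}\alpha^{j-t}q_j\quad(t\in\T).
\end{equation}
For example, take scalars with \eqref{eq:simple}, $y_0=Y_0$, $w_t=\min\{r_t,y_t/2\}$, $z_t=y_t-w_t$, and $q_t=z_t/2$. This gives a tuple $G^\circ\in\mathcal G$ for which
\begin{equation}\label{eq:strict}
\ip{w_t}{p_t}>0,\qquad \|q_t\|^2<\ip{q_t}{z_t},\qquad t\in\T.
\end{equation}

Now define the compact convex set
\begin{equation}\label{eq:L}
\mathcal L=\big\{\mu\in\R^N:\ \text{some chain has }0\le C(t)\mu_t\le\ip{w_t}{p_t}\text{ for all }t\in\T\big\}
\end{equation}
and the numbers
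\begin{equation}\label{eq:W}
W_k=\max_{\mathcal G}\ \ip{w_k}{p_k},\qquad\qquad \delta^\ast=\lambda^\dag\min_{k\in\T}\frac{C(k)}{W_k}.
\end{equation}
Each $W_k$ is positive by \eqref{eq:strict}. It is the value of a semidefinite program with $10N$ scalar variables and $O(N)$ constraints, whatever $n$, $d$, and $m$ are.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:plant} and \ref{as:concave} hold, in any dimensions. Then every equilibrium price vector belongs to $\delta\mathcal L$. In particular, $\lambda_k\le\delta W_k/C(k)$ for $k\in\T$, and $\delta\le\delta^\ast$ implies $\max_k\lambda_k\le\lambda^\dag$.
\end{theorem}
\begin{proof}
Stack the agents' states, inputs, and costates as $x(t)$, $u(t)$, and $\xi(t)$. Let $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$, so that $\|A\|\le\alpha$, $\|B\|\le\beta$, and $\|x(0)\|\le\gamma\sqrt n$. Put
\begin{equation}\label{eq:stack}
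z_t=x(t+1),\quad w_t=-Bu(t),\quad p_t=\xi(t+1),\quad q_t=\tfrac1{2\delta}\big(\nabla\ell_i(x_i(t+1))\big)_{i\in\V}.
\end{equation}
Then $y_t=Ax(t)$ and $g_t=A^\top\xi(t+2)$, which gives \eqref{eq:link} and \eqref{eq:ends}.

We check \eqref{eq:stage}. By \eqref{eq:slack}, $\rho\|u(t)\|^2\le C(t)$, so $\|w_t\|\le r_t$. A convex function $\ell$ with a $K$-Lipschitz gradient satisfies $\|\nabla\ell(x)-\nabla\ell(x')\|^2\le K\ip{\nabla\ell(x)-\nabla\ell(x')}{x-x'}$ \cite[Theorem 2.1.5]{nesterov}. Taking $x'=0$ and $K=2\delta$, and summing over agents, gives $\|q_t\|^2\le\ip{q_t}{z_t}$. Lastly, take the inner product of \eqref{eq:stat} with $u_i(t)$, sum over $i$, and use \eqref{eq:slack}:
\[
\delta\ip{w_t}{p_t}=\lambda_tC(t)+\tfrac12\sum_i\ip{\nabla c_i(u_i(t))}{u_i(t)}\ge\lambda_tC(t)\ge0 .
\]
The first inequality holds because $c_i$ is convex and minimized at the origin. So \eqref{eq:stack} is a chain, and it shows that $\lambda/\delta\in\mathcal L$.
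\end{proof}

\section{Quadratic Social Shaping}\label{sec:quadratic}
The proof of Theorem \ref{th:upper} did not use that the agents are time-invariant, or that $A$ and $B$ are block diagonal. In this section, we show that nothing was lost. We realize each step of a chain in its own plane, and let one fixed matrix carry the state from each plane to the next.

\subsection{Realization of One Time Step}
The next lemma is a special case of \cite[Theorem 3.1]{bhg}, a result in the line of Parrott's completion theorem \cite{parrott}. We include a short proof.

\begin{lemma}\label{lem:interp}
Let $z,g,y,p\in\R^2$ satisfy $z\ne0$, $p\ne0$, $\|y\|\le\alpha\|z\|$, $\|g\|\le\alpha\|p\|$, and $\ip zg=\ip yp$. Then there is a matrix $M$ with $\|M\|\le\alpha$, $Mz=y$, and $M^\top p=g$.
\end{lemma}
\begin{proof}
By scaling, we may assume $\alpha=\|z\|=\|p\|=1$. Let $c=\ip zg\in[-1,1]$ and $s=\sqrt{1-c^2}$. We can write $y=cp+sy'$ and $g=cz+sg'$, where $y'\perp p$, $g'\perp z$, and $\|y'\|,\|g'\|\le1$. Set
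\[
M=\begin{bmatrix}p&y'\end{bmatrix}\begin{bmatrix}c&s\\s&-c\end{bmatrix}\begin{bmatrix}z&g'\end{bmatrix}^\top .
\]
Each factor has norm at most one, and multiplying out gives $Mz=y$ and $M^\top p=g$.
\end{proof}

\subsection{The Maximal Admissible Set}

\begin{theorem}\label{th:main}
Let $d\ge2N$ and $m\ge N$.
\begin{itemize}
\item[(i)] For every $\delta>0$, $\mu\in\mathcal L$, and $\kappa\in[0,1)$, there is a MAS of $n$ agents that satisfies Assumptions \ref{as:plant} and \ref{as:quad} and has the unique equilibrium price vector $\kappa\delta\mu$.
\item[(ii)] The set of equilibrium price vectors of all MAS satisfying Assumptions \ref{as:plant} and \ref{as:quad} has closure $\delta\mathcal L$. The same holds with Assumption \ref{as:concave} in place of Assumption \ref{as:quad}.
\item[(iii)] A number $\delta>0$ is admissible in dimensions $(d,m)$ if and only if $\delta\le\delta^\ast$.
\end{itemize}
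Consequently, the set of numbers admissible in all dimensions is exactly $(0,\delta^\ast]$.
\end{theorem}
\begin{proof}
Parts (ii) and (iii) and the last assertion follow from (i) and Theorem \ref{th:upper}, since $\max_{\mu\in\mathcal L}\mu_k=W_k/C(k)$. It suffices to prove (i) for $d=2N$ and $m=N$. For larger dimensions, pad $A_i$, $B_i$, and $x_i(0)$ with zeros, and pad $Q_i$, $R_i$, and $H_i$ with diagonal blocks $\delta I$, $I$, and $\rho I$.

\emph{Step 1: a strict chain in the plane.} Let $G\in\mathcal G$ certify $\mu\in\mathcal L$. By \eqref{eq:strict}, a chain in $\R^4$ with Gram matrices $\kappa G+(1-\kappa)G^\circ$ satisfies
\begin{equation}\label{eq:strict2}
\ip{w_t}{p_t}>\kappa C(t)\mu_t\ge0,\qquad \|q_t\|^2<\ip{q_t}{z_t},\qquad t\in\T.
\end{equation}
In particular, $z_t$ and $p_t$ are nonzero. For each $t$, project $w_t$ and $q_t$ orthogonally onto a plane containing $z_t$ and $p_t$. This replaces $y_t$ and $g_t$ by their projections as well. The norms of $w_t,q_t,y_t,g_t$ do not increase, and their inner products with $z_t$ and $p_t$ do not change. So \eqref{eq:stage}--\eqref{eq:ends} and \eqref{eq:strict2} still hold. Identifying each plane isometrically with $\R^2$, we obtain a chain in $\R^2$.

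\emph{Step 2: matrices for each time step.} For $t\le N-2$, Lemma \ref{lem:interp} gives $M_t$ with
\[
\|M_t\|\le\alpha,\qquad M_tz_t=y_{t+1},\qquad M_t^\top p_{t+1}=g_t .
\]
For $t\in\T$, let $v_t=z_t-q_t$. By \eqref{eq:strict2}, $\ip{v_t}{q_t}>0$, so $\ip{v_t}{z_t}>\|v_t\|^2$. Therefore
\[
P_t=I-\frac{v_tv_t^\top}{\ip{v_t}{z_t}}\qquad\text{satisfies}\qquad 0\prec P_t\preceq I,\quad P_tz_t=q_t .
\]

\emph{Step 3: the agents.} For $t\in\T$, let $J_t:\R^2\to\R^{2N}$ be the inclusion of the $t$-th coordinate block. Give every agent the data
\begin{gather*}
A_i=\alpha J_0J_{N-1}^\top+\sum_{t=0}^{N-2}J_{t+1}M_tJ_t^\top,\qquad
B_i=-\sum_{t\in\T}\sqrt{\frac{\rho}{C(t)}}\,J_tw_tb_t^\top,\qquad
x_i(0)=\frac{J_{N-1}y_0}{\alpha\sqrt n},\\
H_i=\rho I,\qquad Q_i=\delta\sum_{t\in\T}J_tP_tJ_t^\top,\qquad
R_i=\delta\rho\sum_{t\in\T}\Big(\frac{\ip{w_t}{p_t}}{C(t)}-\kappa\mu_t\Big)b_tb_t^\top .
\end{gather*}
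The matrix $A_i$ has at most one nonzero block in each block row and block column, so $\|A_i\|\le\alpha$. The columns of $B_i$ are orthogonal, with norms at most $r_t\sqrt{\rho/C(t)}=\beta$. Also $\|x_i(0)\|\le\gamma$ and $0\prec Q_i\preceq\delta I$, while $R_i\succ0$ by \eqref{eq:strict2}. Hence Assumptions \ref{as:plant} and \ref{as:quad} hold.

\emph{Step 4: the equilibrium.} Let $\lambda=\kappa\delta\mu$ and $u_i(t)=\sqrt{C(t)/(n\rho)}\,b_t$. Each agent consumes $C(t)/n$, so \eqref{eq:slack} holds. We have $A_ix_i(0)=J_0y_0/\sqrt n$ and $B_iu_i(t)=-J_tw_t/\sqrt n$. Forward induction in \eqref{eq:dyn}, followed by backward induction in \eqref{eq:costate} starting from $p_{N-1}=q_{N-1}$, gives
\[
x_i(t+1)=\frac{J_tz_t}{\sqrt n},\qquad \xi_i(t+1)=\frac{J_tp_t}{\sqrt n},\qquad t\in\T .
\]
It follows that
\[
\delta B_i^\top\xi_i(t+1)=-\delta\sqrt{\frac{\rho}{nC(t)}}\,\ip{w_t}{p_t}\,b_t=-(R_i+\lambda_tH_i)u_i(t),
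\]
which is \eqref{eq:stat}. By Lemma \ref{lem:kkt}, $\lambda$ is an equilibrium price vector.

The inputs at any equilibrium solve the welfare problem in the proof of Lemma \ref{lem:kkt}. Its objective is strictly concave, so these inputs are unique. Since $u_i(t)\ne0$, equation \eqref{eq:stat} then determines $\lambda_t$.
\end{proof}

\section{Explicit Social Shaping}\label{sec:explicit}
In this section, we bound $W_k$ by explicit expressions and identify two settings in which they give the exact limit. For $r,a,S>0$ and $E\ge0$, let
\begin{equation}\label{eq:Psi}
\Psi(r,a,E,S)=\max_{\sigma\ge0}\min\Big\{r\sigma,\ E+a\sigma-\frac{\sigma^2}{S}\Big\}>0 .
\end{equation}
Both functions in the minimum increase on $[0,aS/2]$. Writing $\sigma=aS/2+\tau\sqrt S$, we get
\begin{equation}\label{eq:Psi2}
\Psi(r,a,E,S)=\max_{\tau\ge0}\min\Big\{r\Big(\frac{aS}2+\tau\sqrt S\Big),\ E+\frac{a^2S}4-\tau^2\Big\}.
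\end{equation}
The maximum is at $\tau=0$ or at the point where the two functions cross. Hence
\begin{equation}\label{eq:Psi3}
\Psi(r,a,E,S)=\begin{cases}
E+a^2S/4,&\text{if } raS/2\ge E+a^2S/4,\\[2pt]
\dfrac{rS}2\Big(a-r+\sqrt{(a-r)^2+4E/S}\Big),&\text{otherwise.}
\end{cases}
\end{equation}
In particular, $\Psi(r,a,0,S)=Ss(a-s)$ with $s=\min\{r,a/2\}$. From \eqref{eq:Psi} we also have $\Psi(\eta r,a,E,S)\le\eta\Psi(r,a,E,S)$ for $\eta\ge1$, so
\begin{equation}\label{eq:mono}
r\mapsto\Psi(r,a,E,S)/r^2\quad\text{is nonincreasing.}
\end{equation}

\begin{lemma}\label{lem:bound}
For $0\le j\le k\le N-1$,
\begin{equation}\label{eq:bound}
W_k\le\Psi\big(r_k,\ \alpha^{k-j}Y_j,\ Y_j^2S_{k-j}/4,\ S_{N-k}\big).
\end{equation}
Equality holds for $j=k=0$; that is, $W_0=S_Ns(Y_0-s)$ with $s=\min\{r_0,Y_0/2\}$.
\end{lemma}
\begin{proof}
Take a chain, and let $V_t=\ip{y_t}{p_t}$, $V_N=0$, and $\sigma=\|p_k\|$. By \eqref{eq:stage}--\eqref{eq:ends},
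\[
V_t=\ip{w_t}{p_t}+\ip{z_t}{q_t}+\ip{z_t}{g_t}\ge\ip{w_t}{p_t}+\|q_t\|^2+V_{t+1}.
\]
By \eqref{eq:apriori} and the Cauchy--Schwarz inequality, $\sigma^2\le S_{N-k}\sum_{t\ge k}\|q_t\|^2$. Summing the last display over $t\ge j$, and using \eqref{eq:apriori} again, we obtain
\[
\ip{w_k}{p_k}+\sum_{t=j}^{k-1}\|q_t\|^2+\frac{\sigma^2}{S_{N-k}}\le V_j\le Y_j\Big(\sum_{t=j}^{k-1}\alpha^{t-j}\|q_t\|+\alpha^{k-j}\sigma\Big).
\]
Since $Y_j\alpha^{t-j}\|q_t\|-\|q_t\|^2\le Y_j^2\alpha^{2(t-j)}/4$, this gives
\[
\ip{w_k}{p_k}\le\frac{Y_j^2S_{k-j}}4+\alpha^{k-j}Y_j\sigma-\frac{\sigma^2}{S_{N-k}} .
\]
Together with $\ip{w_k}{p_k}\le r_k\sigma$, it proves \eqref{eq:bound}.

For equality, take the scalars $w_0=s$, $w_t=0$ for $t\ge1$, $z_t=q_t=\alpha^t(Y_0-s)$, and $p_t=S_{N-t}z_t$. They satisfy \eqref{eq:simple} and form a chain with $w_0p_0=S_Ns(Y_0-s)$.
\end{proof}

For $j=0$, the bound depends on the supply only through $C(k)$. We write it as $W_k/C(k)\le F_k(C(k))$, where
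\begin{equation}\label{eq:F}
F_k(c)=\frac1c\,\Psi\big(\beta\sqrt{c/\rho},\ \alpha^kY_0,\ Y_0^2S_k/4,\ S_{N-k}\big),\qquad c>0.
\end{equation}
Each $F_k$ is nonincreasing by \eqref{eq:mono}, and $W_0/C(0)=F_0(C(0))$.

\subsection{Smallest Supply at the First Step}

\begin{theorem}\label{th:closed}
Suppose $C(t)\ge C(0)$ for all $t\in\T$. Then
\begin{equation}\label{eq:closed}
\delta^\ast=\frac{\lambda^\dag C(0)}{S_N\,s\,(\alpha\gamma\sqrt n-s)},\qquad s=\min\Big\{\beta\sqrt{\frac{C(0)}\rho},\ \frac{\alpha\gamma\sqrt n}2\Big\}.
\end{equation}
Moreover, let $d\ge2$, $m\ge1$, and $L=\min\{d-1,N\}$. Then every $\delta$ admissible in dimensions $(d,m)$ satisfies $\delta\le(S_N/S_L)\delta^\ast$, even if only $Q_i=\delta I$ is allowed. The factor $S_N/S_L$ equals one for $d\ge N+1$. For $\alpha<1$, it is at most $1/(1-\alpha^{2(d-1)})$ for every $N$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:Psi2} to the arguments in \eqref{eq:F}. Since $S_N=S_k+\alpha^{2k}S_{N-k}$, the quantity $E+a^2S/4$ equals $Y_0^2S_N/4$ for every $k$. Also $S_{N-k}\le S_N$ and
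\[
\alpha^kS_{N-k}=\sqrt{S_{N-k}\cdot\alpha^{2k}S_{N-k}}\le S_N .
\]
So $aS$ and $\sqrt S$ are both largest at $k=0$, and $F_k(c)\le F_0(c)$ for all $c>0$. Therefore
\[
W_k/C(k)\le F_k(C(k))\le F_0(C(k))\le F_0(C(0))=W_0/C(0),
\]
and \eqref{eq:closed} follows from Lemma \ref{lem:bound}.

For the second claim, let $A_ib_j=\alpha b_{j+1}$ for $j<L$ and $A_ib_j=0$ for $j\ge L$. Let the first column of $B_i$ be $-s\sqrt{\rho/C(0)}\,b_1$, and let the other columns vanish. Take $x_i(0)=\gamma b_0$, $H_i=\rho I$, $Q_i=\delta I$, and $R_i=\varepsilon\rho I$ with $\varepsilon>0$ small. Assumptions \ref{as:plant} and \ref{as:quad} hold. Put $u_i(0)=\sqrt{C(0)/(n\rho)}\,b_0\in\R^m$ and $u_i(t)=0$ for $t\ge1$. Then
\[
x_i(t)=\frac{\alpha^{t-1}(Y_0-s)}{\sqrt n}\,b_t,\qquad \xi_i(t)=S_{L-t+1}x_i(t),\qquad 1\le t\le L,
\]
and both vanish for $t>L$. Thus $B_i^\top\xi_i(t+1)=0$ for $t\ge1$. Conditions \eqref{eq:slack} and \eqref{eq:stat} hold with
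\[
\lambda_0=\frac{\delta S_Ls(Y_0-s)}{C(0)}-\varepsilon,\qquad \lambda_t=0\quad(t\ge1).
\]
Admissibility requires $\lambda_0\le\lambda^\dag$. Letting $\varepsilon\to0$ gives $\delta\le(S_N/S_L)\delta^\ast$. The statements about $S_N/S_L$ follow by summing the geometric series.
\end{proof}

\subsection{Supply Bounded from Below}
A coordinator who relies on a forecast may know only that $C(t)\ge\underline C(t)>0$ for $t\in\T$. This problem has a closed-form solution for every profile $\underline C$.

\begin{theorem}\label{th:floor}
Let $F_k$ be given by \eqref{eq:F} and \eqref{eq:Psi3}. If
\begin{equation}\label{eq:floor}
\delta\,\max_{k\in\T}F_k(\underline C(k))\le\lambda^\dag,
\end{equation}
then $\delta\le\delta^\ast$ for every supply $C\ge\underline C$, so $\delta$ is admissible in all dimensions for all these supplies. Conversely, for $d\ge2N$ and $m\ge N$, condition \eqref{eq:floor} is necessary for $\delta$ to be admissible for all these supplies.
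\end{theorem}
\begin{proof}
Sufficiency follows from $W_k/C(k)\le F_k(C(k))\le F_k(\underline C(k))$. For necessity, by Theorem \ref{th:main} it is enough to show
\[
\sup_{C\ge\underline C}W_k/C(k)\ge F_k(\underline C(k)),\qquad k\in\T.
\]
For $k=0$, take $C=\underline C$. For $k\ge1$, take $C(t)=\underline C(t)$ for $t\ge1$; we will choose $C(0)$ large.

Write $a=\alpha^kY_0$, $E=Y_0^2S_k/4$, and $S=S_{N-k}$. Fix $0<\omega<\Psi(r_k,a,E,S)$, and let $\sigma>0$ attain the maximum in \eqref{eq:Psi}. Then
\begin{equation}\label{eq:omega}
\omega<r_k\sigma,\qquad U:=\omega+\sigma^2/S<E+a\sigma .
\end{equation}
For large $K$, let $f,f'\in\R^2$ be the unit vectors with positive second coordinates and
\[
\ip f{b_0}=\frac{Y_0}{2K},\qquad \ip{f'}{b_0}=\frac{U}{\alpha^kK\sigma}.
\]
Put $w_k=(\omega/\sigma)f'$ and $w_t=0$ for $t\notin\{0,k\}$. Put
\begin{align*}
z_t&=\alpha^tKb_0,&q_t&=\tfrac12\alpha^tY_0f,&&t<k,\\
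z_t&=\alpha^{t-k}(\alpha^kKb_0-w_k),&q_t&=\alpha^{t-k}(\sigma/S)f',&&t\ge k.
\end{align*}
Then $y_{t+1}=\alpha z_t$ for all $t\le N-2$. Define $p_t$ by \eqref{eq:simple}. Since $\ip{z_k}{f'}=(U-\omega)/\sigma=\sigma/S$, we have $\|q_t\|^2=\ip{q_t}{z_t}$ for $t\ge k$. The same equality holds for $t<k$ by the choice of $f$. Furthermore, $p_k=\sigma f'$, so $\ip{w_k}{p_k}=\omega$, and $\|w_k\|\le r_k$ by \eqref{eq:omega}.

It remains to choose $w_0$. We have
\[
p_0=\tfrac12Y_0S_kf+\alpha^k\sigma f',\qquad \ip{z_0}{p_0}=E+U.
\]
As $K\to\infty$, both $f$ and $f'$ tend to $b_1$, so $Y_0\|p_0\|\to2E+a\sigma$. By \eqref{eq:omega}, this limit exceeds $E+U$. Fix $K$ with $Y_0\|p_0\|\ge E+U$. Let $y_0$ be the orthogonal projection of $z_0$ onto the line spanned by $p_0$, and let $w_0=y_0-z_0$. Then $\|y_0\|\le Y_0$, $\ip{w_0}{p_0}=0$, and $\|w_0\|\le K$.

Choose $C(0)\ge\underline C(0)$ so large that $r_0\ge K$. The vectors now form a chain, so $W_k\ge\omega$. Letting $\omega$ increase to $\Psi(r_k,a,E,S)$ completes the proof.
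\end{proof}

\subsection{Dependence on the Number of Agents}

\begin{proposition}\label{prop:compare}
The limits $\delta^\ast$ in \eqref{eq:W} and $\delta_{\rm DP}$ in \eqref{eq:DP} have the following properties. In (ii) and (iii), $N,\alpha,\beta,\gamma,\rho,\lambda^\dag$ are fixed.
\begin{itemize}
\item[(i)] For all data, $\delta^\ast>\sqrt n\,\delta_{\rm DP}$.
\item[(ii)] If $C(t)=n\bar c(t)$ with $\bar c$ fixed, then $\delta^\ast$ is independent of $n$. If also $N\ge2$, then $\delta_{\rm DP}=O(1/n)$.
\item[(iii)] If $C$ is fixed and $n\to\infty$, then for any $d,m\ge1$, every $\delta$ admissible in dimensions $(d,m)$ is at most $(1+O(n^{-1/2}))\delta^\ast$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Lemma \ref{lem:bound} with $j=k$ gives
\begin{equation}\label{eq:crude}
W_k<r_kS_{N-k}Y_k\le\sqrt n\,r_kS_{N-k}\Big(\alpha^{k+1}\gamma+\sum_{j<k}\alpha^{k-j}r_j\Big).
\end{equation}
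Now compare \eqref{eq:W} with \eqref{eq:DP}.

(ii) Here $Y_0$ and all $r_t$ are proportional to $\sqrt n$. Scaling chains by $\sqrt n$ shows that $W_k$ is proportional to $n$, as is $C(k)$. For $N\ge2$, the term $k=1$ in \eqref{eq:DP} gives $\delta_{\rm DP}\le\lambda^\dag C(1)/(n\alpha r_0r_1)$, and $C(1)/(r_0r_1)$ does not depend on $n$.

(iii) By padding, it suffices to treat $d=m=1$. Take $A_i=\alpha$, $B_i=\beta$, $H_i=\rho$, $x_i(0)=\gamma$, $Q_i=\delta$, and $R_i=\delta\rho$. Consider an equilibrium and its chain \eqref{eq:stack}. Below, $O(1)$ is uniform in $n$ and $\delta$. We have
\[
q_t=z_t=\alpha^{t+1}\gamma\mathbf 1-\sum_{j\le t}\alpha^{t-j}w_j,\qquad p_k=\sum_{t\ge k}\alpha^{t-k}z_t,
\]
so $\|p_k\|\ge S_{N-k}\alpha^kY_0-O(1)=S_{N-k}Y_k-O(1)$. Equation \eqref{eq:stat} reads $(\delta+\lambda_k)\rho\,u(k)=-\delta\beta p_k$. Using $\rho\|u(k)\|^2\le C(k)$ and \eqref{eq:crude}, we get
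\[
\frac{\lambda_k}{\delta}\ge\frac{r_k\|p_k\|}{C(k)}-1\ge\frac{r_kS_{N-k}Y_k}{C(k)}-O(1)\ge\frac{W_k}{C(k)}-O(1).
\]
An admissible $\delta$ therefore satisfies $\lambda^\dag/\delta\ge\lambda^\dag/\delta^\ast-O(1)$. The same display and Theorem \ref{th:upper} show that $\lambda^\dag/\delta^\ast\ge r_0S_NY_0/C(0)-O(1)$, which grows like $\sqrt n$. The claim follows.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
\begin{example}
The example in \cite[Section VI]{source} has $n=3$, $N=6$, $\lambda^\dag=30$, and $C(t)=3\sin(\pi t/6)+3.4$. Its matrices and initial states give $\alpha\approx1.064$, $\beta\approx11.12$, $\gamma\approx112.2$, and $\rho\approx0.382$. The supply is smallest at $t=0$, so \eqref{eq:closed} applies with $S_6\approx8.36$, $Y_0\approx206.8$, and $s\approx33.2$. It gives $\delta^\ast\approx0.0021$, against the values $0.00055$ and $0.0010$ reported in \cite{source}. If each agent is replaced by $100$ copies, each with the original local supply, then $\delta^\ast$ is unchanged. The term $k=0$ in \eqref{eq:DP} alone then restricts $\delta_{\rm DP}$ to about $0.0001$.

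The bisection algorithm in \cite{source} returns $0.202$ for this example. It solves a different problem, in which the plants, initial states, and $R_i$ are known and each $Q_i$ is a multiple of the identity. By Theorem \ref{th:closed}, no dimension-free rule based on Assumption \ref{as:plant} can certify more than $\delta^\ast$.
\end{example}

\begin{example}
More supply at the start can raise the worst-case price at the end. Let $\alpha=1$, $N\ge2$, and $r_{N-1}\ge NY_0/2$. As $C(0),\dots,C(N-2)\to0$, Lemma \ref{lem:bound} with $j=k=N-1$ gives $W_{N-1}\le Y_{N-1}^2/4\to Y_0^2/4$. If instead $C(0)\to\infty$, the proof of Theorem \ref{th:floor} and \eqref{eq:Psi3} give $W_{N-1}\to NY_0^2/4$. Thus, for $d\ge2N$ and $m\ge N$, raising $C(0)$ alone can multiply the worst-case final price by at least any prescribed factor below $N$.
\end{example}

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conclusions}
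We have determined the largest dimension-free limit on the state weights that keeps equilibrium prices affordable under the norm bounds of \cite{source}. The limit also protects against smooth concave utilities that separate state from input and peak at the origin. It is given by small semidefinite programs for an arbitrary supply, and by closed formulas when the initial supply is smallest or the supply is only bounded below. For fixed small dimensions, the limit remains valid, but we have proved only the approximate converses in Theorem \ref{th:closed} and Proposition \ref{prop:compare}. The exact limit in those dimensions, and the exact limit over all $Q_i\preceq\delta I$ for known plants, are left for future work.

\begin{thebibliography}{11}
\bibitem{chen} Y. Chen, R. Islam, E. L. Ratnam, I. R. Petersen, and G. Shi, ``Competitive equilibriums and social shaping for multi-agent systems,'' \emph{Automatica}, 2022.
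\bibitem{static} Z. Salehi et al., ``Social shaping for transactive energy systems,'' arXiv:2109.12967, 2021.
\bibitem{shom} K. Shomalzadeh and N. Monshizadeh, ``Towards a socially acceptable competitive equilibrium in energy markets,'' arXiv:2409.04157, 2024.
\bibitem{source} Z. Salehi, Y. Chen, I. R. Petersen, E. L. Ratnam, and G. Shi, ``Social shaping of dynamic multi-agent systems over a finite horizon,'' in \emph{Proc. 61st IEEE Conference on Decision and Control}, 2022; arXiv:2209.04621.
\bibitem{journal} Z. Salehi, Y. Chen, E. L. Ratnam, I. R. Petersen, and G. Shi, ``Competitive equilibrium for dynamic multi-agent systems: Social shaping and price trajectories,'' \emph{IEEE Transactions on Automatic Control}, doi:10.1109/TAC.2023.3347491; arXiv:2210.11064.
\bibitem{drori} Y. Drori and M. Teboulle, ``Performance of first-order methods for smooth convex minimization: A novel approach,'' \emph{Mathematical Programming}, vol. 145, 2014.
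\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Mathematical Programming}, vol. 161, 2017.
\bibitem{bhg} N. Bousselmi, J. M. Hendrickx, and F. Glineur, ``Interpolation conditions for linear operators and applications to performance estimation problems,'' arXiv:2302.08781, 2023.
\bibitem{cbh} A. Couthures, G. Bianchin, and J. M. Hendrickx, ``Performance estimation reveals worst-case limitations of finite-horizon LQR,'' arXiv:2612.24277, 2026.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{parrott} S. Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{Journal of Functional Analysis}, vol. 30, 1978.
\end{thebibliography}

\end{document}
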